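# Fair Coresets for Exponentially Many Groups via Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair coreset is a small weighted subset of the data that preserves the cost of clustering under constraints on protected groups. The standard construction builds a separate coreset for every combination of groups, so its size can be exponential in the number of groups. In this paper, we determine the optimal dependence on the groups in Euclidean space, up to logarithmic factors.

Let $\varepsilon$ be the relative error in cost and let $D=\min\{k,\varepsilon^{-2}\}$. If group proportions may change by $\eta$ on average over the clusters, the optimal size for $k$-means is $\tilde\Theta(kD/\varepsilon^2+kd/\eta^2)$. Here, $d$ is the VC dimension of the family of groups, which is at most the logarithm of their number. The construction never reads the sensitive attributes. For $k$-median, the corresponding bound contains an interaction term $k\sqrt D/(\varepsilon\eta)$, which we show to be unavoidable. If $\ell$ groups with $\Gamma$ combinations must be preserved exactly, the optimal size for $k$-means is $\tilde\Theta(k\Gamma+k(\ell+D)/\varepsilon^2)$. The upper bounds adapt an idea from fair classification: remove the constraints by duality and smooth the resulting thresholding rule with a quadratic regularizer.

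## 1 Introduction

Clustering is used to assign people to schools, clinics and other services. It is therefore often required that protected groups be adequately represented in every cluster [2, 3]. Such requirements make the problem expensive to solve on large datasets. They also presume that everyone's sensitive attributes have been collected. A *coreset* addresses the first difficulty by replacing the data with a small weighted subset. As we will show, it can address the second as well.

Let $P$ be a finite set of individuals with positive weights $w_P(x)$ that sum to $W$. Each individual has a location in a Euclidean space of arbitrary dimension, also denoted by $x$. Each also has a *type* $t(x)\in\{0,1\}^\ell$ that records membership in $\ell$ groups. We write $\Gamma$ for the number of distinct types.

For a subset $Q\subseteq P$ with its own nonnegative weights, let $Qf=\sum_x w_Q(x)f(x)$. An *assignment* $q$ gives each individual a probability vector over $k$ centers $C=(c_1,\dots,c_k)$. Its cost is
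$$\mathrm{cost}(Q,C,q)=\sum_x w_Q(x)\sum_{j} q_j(x)\,\|x-c_j\|^z,$$
where $z=1$ for $k$-median and $z=2$ for $k$-means.

**Definition 1 (Exact Coreset).** A weighted subset $S\subseteq P$ is an $\varepsilon$-coreset if the following holds for both $(Q,Q')=(P,S)$ and $(Q,Q')=(S,P)$. For every $C$ and every assignment $q$ of $Q$, there is an assignment $q'$ of $Q'$ with
$$\mathrm{cost}(Q',C,q')\le(1+\varepsilon)\,\mathrm{cost}(Q,C,q),\tag{1}$$
$$Q'(q'_j\,t)=Q(q_j\,t)\quad\text{for all } j.\tag{2}$$

This is the usual notion [4, 5, 7], stated for fractional assignments. It preserves the optimal cost however one prescribes the amount of each group in each cluster. When intersections of attributes are to be protected, however, there are too many groups to preserve exactly. For this case, we use a second definition.

**Definition 2 (Tolerant Coreset).** Let $\mathcal G$ be a further family of subsets of $P$, of VC dimension at most $d\ge1$. We call $S$ an $(\varepsilon,\eta)$-coreset if $q'$ in Definition 1 can be chosen to also satisfy
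$$\sum_{j=1}^k\ \max_{g\in\mathcal G}\ \big|Q'(q'_j1_g)-Q(q_j1_g)\big|\le\eta W.\tag{3}$$

The main case is $t\equiv1$, where (2) says that cluster sizes are unchanged. Then (3) bounds the largest change in any group's proportion, averaged over the clusters by size. The worst group may differ from one cluster to another.

**Example 1.** Suppose that there are $b$ binary sensitive attributes and that every conjunction of them is protected. There are $3^b$ groups and up to $2^b$ combinations of memberships, whereas $d\le 2b$.

Huang, Jiang and Vishnoi [5], who treated overlapping groups, asked whether sampling can give fair coresets of a size similar to unconstrained ones. The case of a single group, known as capacitated clustering, was recently settled [9, 10]. Its coresets have size $\tilde O(kD^{z/2}/\varepsilon^2)$, where
$$D=\min\{k,\varepsilon^{-2}\}$$
and a tilde hides factors polylogarithmic in the stated quantity. For several groups, the best bound we know of is $\Gamma$ times larger. In Example 1, this is a factor of up to $2^b$.

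In this paper, we resolve the dependence on the groups. First, we show that tolerant coresets have size
$$\tilde O\Big(\frac{kD^{z/2}}{\varepsilon^2}+\frac{k\sqrt D}{\varepsilon\eta}+\frac{kd}{\eta^2}\Big).$$
For $k$-means in Example 1, the factor $2^b$ becomes an additive term $\tilde O(kb/\eta^2)$. Second, the sampler does not depend on $\mathcal G$ beyond its VC dimension, so sensitive attributes are needed only for the sampled individuals. Third, we show that $\Gamma$ enters only additively even for exact coresets. Finally, we prove lower bounds that match every term for $k$-means and show that the middle term is needed for $k$-median.

## 2 Related Work

**Fair Coresets:** These were introduced in [4] and extended to overlapping groups in [5]. Smaller constructions followed in [6, 7, 8], reaching size $\tilde O(\Gamma k^2\varepsilon^{-2z-2})$. The factor $\Gamma$ comes from summarizing each type separately [8, Claim 2.6]. Our sampler uses a randomized version of the two-point summaries of [7].

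**Capacitated Coresets:** In [9], concentration of dual solutions is used to obtain sizes nearly linear in $k$. In [10], the optimal Euclidean sizes for small $\varepsilon$ are shown to be $\tilde\Theta(k^{3/2}/\varepsilon^2)$ for $k$-median and $\tilde\Theta(k^2/\varepsilon^2)$ for $k$-means. Thus, neither the use of duality for coresets nor the single-group case of our results is new. Our proofs do not rely on these works.

**Post-Processing:** Our starting point is the work of Alabdulmohsin [1] on fair binary classification. It adds a quadratic term to the linear program over randomized predictions and passes to the unconstrained dual. The outcome is a group-wise threshold that is softened into a ramp, and the stability of the ramp yields a generalization bound. We use a $k$-way version of this rule whose regularizer depends on the distances to the centers.

**Rich Subgroups:** Protecting a large structured family of groups was proposed for prediction problems in [13, 14]. Definition 2 carries this viewpoint to data summarization.

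**Proof Techniques:** Chaining was applied to clustering coresets in [11]. From [12], we take two ideas: measuring costs relative to an approximate solution, and letting one center interact with many clusters in a lower bound. We also use offset Rademacher processes [15] and sparse covers of linear classes [16].

## 3 Preliminaries

We begin with what cannot be achieved. All proofs are in the appendices.

**Theorem 1.** *Let $k\ge2$ and $\varepsilon,\eta\le1/100$. For each item below, there is a Euclidean dataset with unit weights on which every coreset of the stated kind has the stated size.*

*(a) $\varepsilon$-coresets for $\ell$ groups and any given number $\Gamma<2^\ell$ of types: $\Omega(k\Gamma)$.*

*(b) $\varepsilon$-coresets for at most $\ell$ groups that partition $P$: $\Omega(k(\ell+D)/\varepsilon^z)$.*

*(c) $(\varepsilon,\eta)$-coresets with $t\equiv1$ and $|\mathcal G|\le2^d$, where $d\ge2\log_2(1/\eta)$: $\Omega\big(kd/(\eta^2\log(1/\eta))\big)$.*

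*(d) $(\varepsilon,\eta)$-coresets for $k$-median with $t\equiv1$, $\eta\le\varepsilon$ and $d=O(\log(1/\varepsilon))$: $\Omega(k\sqrt D/(\varepsilon\eta))$.*

Part (a) shows that exact coresets can be exponentially large in the number of groups, so some tolerance is necessary. Part (d) shows that the prices of geometry and fairness do not simply add up for $k$-median. For example, take $k=\varepsilon^{-2}$ and $\eta=\varepsilon^{3/2}$. Both $k\sqrt D/\varepsilon^2$ and $k/\eta^2$ equal $k\varepsilon^{-3}$, yet $\Omega(k\varepsilon^{-7/2})$ points are needed.

Next, we fix notation that covers both objectives. By Schoenberg's theorem [18], Euclidean space with the metric $\|x-y\|^{1/2}$ embeds isometrically into a Hilbert space. Hence, for both values of $z$, we regard locations and centers as vectors in a Hilbert space whose norm satisfies $|x-y|^2=\|x-y\|^z$. When $z=1$, the quantity $|x-y|^2$ also obeys the triangle inequality on these vectors.

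We compute a $\beta$-approximate solution to the unconstrained clustering problem, with $\beta=O(1)$ [20], and call its $k$ centers *anchors*. Let $a(x)$ be the anchor nearest to $x$, and write
$$r(x)=|x-a(x)|,\qquad \Delta=Pr^2 .$$
Then $\Delta\le\beta\,\mathrm{cost}(P,C,q)$ for all $C$ and $q$.

## 4 Fair Coresets via Unconstrained Optimization

### 4.1 The Sampler

A *cell* $B$ consists of the individuals with a given anchor and a given type. There are at most $k\Gamma$ cells. Let $W_B=P1_B$ and $\Delta_B=P(r^21_B)$.

Consider the polytope of probability measures $\nu$ on $B$ with $\nu r^2=\Delta_B/W_B$. It has two equality constraints, so its vertices are supported on at most two points. It contains the normalized restriction of $P$ to $B$, which is therefore a mixture of such vertices. One can compute a mixture by repeatedly pairing a point whose $r^2$ is below the mean with one whose $r^2$ is above it.

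Given a parameter $m$, draw
$$m_B=\big\lceil m\Delta_B/\Delta+mW_B/W\big\rceil$$
independent measures from this mixture, with the convention $0/0=0$. Give each the weight $W_B/m_B$. List the draws from all cells as $\nu_1,\dots,\nu_N$, with weights $\omega_1,\dots,\omega_N$, and output $S=\sum_i\omega_i\nu_i$. By construction, $N\le2m+k\Gamma$ and
$$\mathbb E S=P,\qquad Sr^2=\Delta,\qquad \sum_i\omega_i=W,\qquad \omega_i\le \frac Wm,\qquad \omega_i\,\nu_ir^2\le\frac\Delta m.\tag{4}$$

### 4.2 Removing the Constraints

Let $\mathcal F$ be the convex hull of $0$ and the functions $\pm1_g$ for $g\in\mathcal G$. A *dual rule* is a tuple $\theta=(C,\mu,\lambda,f)$ with $\mu_j\in\mathbb R^\ell$, $\lambda\ge0$ and $f_j\in\mathcal F$. For $\tau>0$, define
$$u_j(x)=\langle\mu_j,t(x)\rangle+\lambda f_j(x),\qquad \phi_\tau(x)=\min_j\big\{\tau|x-c_j|^2+u_j(x)\big\}.$$
This is the nearest-center rule with offsets that depend on group membership.

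**Proposition 1.** *Let $0<\kappa<1$ and $A\ge0$. Suppose that $Q'\phi_{1-\kappa}\le Q\phi_{1+\kappa}+A+\eta\lambda W$ for all $\theta$. Then, for every $C$ and $q$, some $q'$ satisfies (2), (3) and*
$$(1-\kappa)\,\mathrm{cost}(Q',C,q')\le(1+\kappa)\,\mathrm{cost}(Q,C,q)+A .$$

### 4.3 The Regularized Rule

The sampling error of $\phi_\tau$ is governed by the distances to the selected centers. These distances jump at a decision boundary. In high dimension, a rule may narrowly select a nearby center on the sample and a distant center elsewhere. We remove this discontinuity by randomizing near the boundary.

For $\gamma>0$, scores $y\in\mathbb R^k$ and distances $H\in[0,\infty)^k$, define
$$\psi(y)=\min_{q}\ \big\{\langle q,y\rangle+\gamma\langle q,H\rangle^2\big\},\tag{5}$$
where $q$ ranges over probability vectors. Write $s(y)=\langle q,H\rangle$ for a minimizer $q$. This value is unique by strict convexity. For $k=2$, $H=(0,1)$ and $y=(0,-v)$, the optimal $q_2$ is $v/(2\gamma)$ clipped to $[0,1]$, which is the ramp of [1].

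**Proposition 2.** *Let $q$ be a minimizer at $y$ and let $s=s(y)$.*

*(a) $\min_jy_j+\gamma s^2\le\psi(y)\le\min_j\{y_j+2\gamma H_j^2\}-\gamma s^2/2$.*

*(b) $\psi$ is nondecreasing in each score, and $\psi(y')\le\psi(y)+\langle q,y'-y\rangle$.*

*(c) If $\alpha\ge\gamma$ and $\alpha H_j^2\le y_j'-y_j\le5\alpha H_j^2$ for all $j$, then $0\le\psi(y')-\psi(y)\le6\alpha s^2$ and $s(y')^2\le6s^2$.*

*(d) Some minimizer is either a vertex or an interior point of an edge $\{j,j'\}$ with $H_j\ne H_{j'}$.*

Part (a) places $\psi$ between two hard rules, with a margin of order $\gamma s^2$ on *both* sides. Parts (b) and (c) show that the same quantity $s$ controls the sensitivity of $\psi$. As a result, the margin pays for the sampling error however distant the centers are.

## 5 Analysis

### 5.1 Uniform Deviation

For $\varepsilon,\eta\in(0,1]$, set
$$\gamma=\frac{\varepsilon}{1000\beta},\qquad \kappa=54\gamma,\qquad L=\log\frac{3k\Gamma\ell d}{\varepsilon\eta}.$$

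**Proposition 3.** *There is a constant $C_0$, depending only on $\beta$, such that the following holds for*
$$m=C_0\,kL^4\Big(\frac{\ell+D^{z/2}}{\varepsilon^2}+\frac{\sqrt D}{\varepsilon\eta}+\frac{\ell+d}{\eta^2}\Big).\tag{6}$$
*With probability at least $9/10$, for both $(Q,Q')\in\{(P,S),(S,P)\}$ and all $\theta$,*
$$Q'\phi_{1-\kappa}\le Q\phi_{1+\kappa}+3\kappa\Delta+\eta\lambda W .$$

### 5.2 Coreset Size

**Theorem 2.** *With $m$ as in (6), the sampler returns at most $4m+2k\Gamma$ individuals. They form an $(\varepsilon,\eta)$-coreset with probability at least $9/10$.*

We apply the theorem in two ways. For tolerant coresets, take $t\equiv1$, so that $\ell=\Gamma=1$. For exact coresets, take $\mathcal G=\{\emptyset\}$ and $\eta=d=1$. For $k$-means, the middle term of (6) is at most $D/\varepsilon^2+1/\eta^2$. Comparing with Theorem 1 gives the following.

**Corollary 1.** *Let $k\ge2$ and $\varepsilon,\eta\le1/100$. In (i) and (ii), let $t\equiv1$ and $d\ge C_1\log(1/(\varepsilon\eta))$ for a suitable constant $C_1$. The optimal worst-case sizes are:*

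*(i) for tolerant $k$-means coresets, $\tilde\Theta\big(kD/\varepsilon^2+kd/\eta^2\big)$;*

*(ii) for tolerant $k$-median coresets, $\tilde\Theta\big(k\sqrt D/\varepsilon^2+k\sqrt D/(\varepsilon\eta)+kd/\eta^2\big)$, provided that $\eta\le\varepsilon$ or $k\ge\varepsilon^{-2}$;*

*(iii) for exact $k$-means coresets with at most $\ell$ groups and $\Gamma$ types, where $\ell\le\Gamma<2^\ell$, $\tilde\Theta\big(k\Gamma+k(\ell+D)/\varepsilon^2\big)$.*

In the range excluded from (ii), the upper bound still holds. The only missing lower bound there is the capacitated one, which [10] establishes for sufficiently small $\varepsilon$.

If the count of every type must be preserved, as in the type-by-type construction, one can treat the types as $\Gamma$ disjoint groups. Theorem 2 then gives $\tilde O(k(\Gamma+D^{z/2})/\varepsilon^2)$ in place of $\tilde O(k\Gamma D^{z/2}/\varepsilon^2)$.

To see how a tolerant coreset is used, suppose that every cluster must have weight at least $\pi W$, and that each group's proportion in each cluster must lie in a prescribed interval. Solve the problem on $S$ with the intervals widened by $\eta/\pi$. By Definition 2, applied once in each direction, the resulting centers admit an assignment of $P$ that costs at most $(1+\varepsilon)^2$ times the fair optimum. This assignment respects the size bound and misses each interval by at most $2\eta/\pi$.

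## 6 Concluding Remarks

We showed that, once a small tolerance is allowed, fair coresets depend on the protected groups only through their VC dimension. We also determined the price of allowing no tolerance for $k$-means. Both upper bounds come from a single regularized dual rule.

Some questions remain. For exact $k$-median coresets, the group term lies between $k\ell/\varepsilon$ and $k\ell/\varepsilon^2$, and we do not close this gap. Our lower bounds concern weighted subsets in unrestricted dimension. Finally, assignments are fractional throughout, and rounding them under overlapping groups is a separate problem [3].

## Statement of Broader Impact

The tolerant construction reduces the number of people whose sensitive attributes are needed to choose the centers. However, the error in (3) is additive and offers little protection to very small groups. Such groups should be included in $t$, where they are preserved exactly.

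## A Proof of Theorem 1

Let $K=\lfloor k/2\rfloor$. Since weights are unit, $W=|P|$. We call an individual *missing* if it is not in $S$. The vectors $\mathbf f_i,\mathbf e_p$ below are orthonormal. Unused centers are assigned nothing.

**(a)** Take $K$ distinct sites, each holding one individual of each of $\Gamma$ nonzero types. Place two centers at each site.

Fix a site, and let $w_t$ be the weight of type $t$ there. Over all assignments of cost zero, the vector $Q(q_jt)$ of the site's first center ranges over the zonotope $\sum_tw_t[0,t]$. By (1) and (2), $P$ and $S$ have the same zonotope.

Its support function $v\mapsto\sum_tw_t\max\{0,\langle v,t\rangle\}$ fails to be differentiable exactly on the hyperplanes $t^\perp$ with $w_t>0$. Distinct nonzero binary vectors give distinct hyperplanes. Hence $S$ contains all $K\Gamma$ individuals.

**(b)** Let $\Lambda=\lfloor1/(11\varepsilon)\rfloor\ge9$. For an integer $1\le u\le\Lambda^2$, use the locations
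$$x_{ip}=\Lambda\mathbf f_i+\mathbf e_p,\qquad i\in[K],\ p\in[u\Lambda^z].$$
Place $K$ *near* centers at the points $\Lambda\mathbf f_i$. Each location is at distance $1$ from its own near center and farther from the others.

For $I\subseteq[K]$ with $|I|=u$, define the *far* center $c_{I,p}=\Lambda\mathbf e_p+\sum_{i\in I}\mathbf f_i$. Then
$$\|x_{ip'}-c_{I,p}\|^2=2\Lambda^2+1+u-2\Lambda\big(1\{i\in I\}+1\{p'=p\}\big).$$
Call the locations in $I\times\{p\}$ *cheap* for this center. They all have the same cost, which is at most $3\Lambda^z$. Every other location costs at least $\Lambda^{z-1}/2$ more.

Suppose that $q$ sends $J\ge W/(2\Lambda^z)$ individuals from cheap locations to at most $K$ far centers, and everyone else to their own near center. Suppose also that (2) prevents $q'$ from sending any weight to a far center from one of its cheap locations. Then $q$ costs at most $5J\Lambda^z$, and $q'$ costs at least $J\Lambda^{z-1}/2$ more. Since $1/(10\Lambda)>\varepsilon$, this contradicts (1). We create this situation in two ways.

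*One group.* Let $u=\min\{\lceil K/2\rceil,\Lambda^2\}$, put one individual at each location, and suppose that $|S|\le W/4$. At least half of the indices $p$ have at least $K/2$ missing individuals. Each such index supplies at least $K/(4u)$ disjoint missing sets $I\times\{p\}$ with $|I|=u$. This gives at least $K\Lambda^z/8\ge K$ sets in total. Send $K$ of them to their far centers, so that $J=Ku=W/\Lambda^z$. The contradiction shows that $|S|>W/4=\Omega(kD/\varepsilon^z)$.

*$\ell$ groups.* Let $u=1$, put one member of each group at each location, and suppose that $|S|\le W/2$. For each $i$, choose the location $x_{ip}$ with the fewest members in $S$, and send its missing individuals to $c_{\{i\},p}$. Then $J\ge K\ell/2=W/(2\Lambda^z)$. By (2), $q'$ can send to this center only groups that are absent from $S$ at $x_{ip}$. Hence $|S|>W/2=\Omega(k\ell/\varepsilon^z)$.

**(c)** Let $h$ be a power of two with $1/(128\eta^2)<h\le1/(64\eta^2)$, and let $b=\lfloor d/\log_2(2h)\rfloor\ge1$. Take $k$ distinct sites, each holding $b$ blocks of $h$ individuals.

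A group is specified by choosing a signed row of an $h\times h$ Hadamard matrix for each block index. At every site, it contains the individuals whose entry is $+1$. There are $(2h)^b\le2^d$ groups, and the family is closed under complements.

Suppose that $|S|\le W/2$. Let $\xi_{ip}\in\mathbb R^h$ be the restriction of $w_P-w_S$ to block $p$ at site $i$. If this block has $n_{ip}$ missing individuals, then
$$\|\xi_{ip}\|\ge\sqrt{n_{ip}}\ge n_{ip}/\sqrt h.\tag{7}$$
By Parseval's identity, some signed row has inner product at least $\|\xi_{ip}\|$ with $\xi_{ip}$. Choosing these rows shows that, at site $i$, some group or its complement has weight error at least $\frac12\sum_p\|\xi_{ip}\|$.

Now place a center at each site and let $q$ have cost zero. Then $q'$ also has cost zero, so the left side of (3) is at least $W/(4\sqrt h)\ge2\eta W$. This is a contradiction, so $|S|>kbh/2$.

**(d)** Set
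$$u=\min\{K,\lfloor(40\varepsilon)^{-2}\rfloor\},\quad h=\Big\lfloor\frac{(40\varepsilon)^{-2}}u\Big\rfloor,\quad b=\Big\lfloor\frac u{40\eta\sqrt h}\Big\rfloor,\quad K'=u\lfloor K/u\rfloor .$$
Since $\eta\le\varepsilon$, we have $b\ge u$. Take $K'$ sites $\sqrt u\,\mathbf f_i$, divided into *teams* of $u$ sites. Each site holds $b$ blocks of $h$ individuals. Thus $W=K'bh=\Theta(k\sqrt D/(\varepsilon\eta))$.

Let $\chi$ range over a 4-wise independent family of $O(h^2)$ vectors in $\{\pm1\}^h$ [19], closed under negation. The group $g_{p,\chi}$ contains, at every site, the members of block $p$ whose entry in $\chi$ is $+1$. A shattered set lies inside one group, hence within one block index. The VC dimension is therefore $O(\log(2h))=O(\log(1/\varepsilon))$.

*Finding deficits.* Suppose that $|S|\le W/4$, and define $\xi_{ip}$ as in (c). An assignment of cost zero shows that $S$ preserves the weight of each site, so $\sum_p\langle\mathbf 1,\xi_{ip}\rangle=0$.

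The *deficit* of $g_{p,\chi}$ at site $i$ is the positive part of $\langle\mathbf 1+\chi,\xi_{ip}\rangle/2$. The second and fourth moments give $\mathbb E|\langle\chi,\xi\rangle|\ge\|\xi\|/\sqrt3$. Pairing $\chi$ with $-\chi$, we find that the expected deficit is at least
$$\tfrac14\big(\langle\mathbf 1,\xi_{ip}\rangle+\|\xi_{ip}\|/\sqrt3\big).$$
By (7), these expectations sum to at least $W/(10\sqrt h)$.

For each of the $K'b/u$ pairs of a team and a block index, choose the $\chi$ with the largest total deficit over the team. Keep the $K'$ best pairs. Their deficits $T_1,\dots,T_{K'}$ satisfy
$$\sum_jT_j\ge\frac ub\cdot\frac W{10\sqrt h}=\frac{K'u\sqrt h}{10}.$$

*The assignment.* For the $j$-th pair, let $g_j$ be the chosen group and let $I_j$ be the sites of the team with positive deficit. Open the center $c_j=\sum_{i\in I_j}\mathbf f_i$ and send it all members of $g_j$ at the sites in $I_j$. Everyone else goes to a center at their own site.

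The squared distance from site $i$ to $c_j$ is $u+|I_j|-2\sqrt u\,1\{i\in I_j\}$. Hence this assignment costs at most $K'uh\sqrt{2u}$. Moreover, sites outside $I_j$ are at least $1/\sqrt2$ farther from $c_j$ than sites inside it.

Let $o_j$ be the weight that $q'$ sends to $c_j$ from outside $I_j$. Cluster sizes are unchanged, so (1) gives
$$\sum_jo_j\le2\varepsilon\sqrt{uh}\cdot K'u\sqrt h\le K'u\sqrt h/20 .$$
Under $q'$, cluster $j$ lacks at least $T_j-o_j$ weight of $g_j$. The left side of (3) is thus at least $K'u\sqrt h/20$, whereas $\eta W\le K'u\sqrt h/40$. This contradiction shows that $|S|>W/4$. ∎

## B Proof of Proposition 1

Fix $C$ and $q$. Let $M$ be the minimum of $(1-\kappa)\,\mathrm{cost}(Q',C,q')$ subject to (2) and (3), with $M=\infty$ if these are infeasible. Then
$$M=\min_{q'}\sup_{\mu,\lambda,f}\Big\{(1-\kappa)\,\mathrm{cost}(Q',C,q')+\sum_j\big(Q'(q_j'u_j)-Q(q_ju_j)\big)-\eta\lambda W\Big\}.$$
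The expression is affine in $q'$, which ranges over a compact convex set. It is also affine in $(\mu,\lambda,\lambda f)$, which ranges over a convex cone. By the minimax theorem, we may minimize over $q'$ first, separately for each individual. This gives
$$M=\sup_{\mu,\lambda,f}\Big\{Q'\phi_{1-\kappa}-\sum_jQ(q_ju_j)-\eta\lambda W\Big\}\le A+\sup_{\mu,\lambda,f}\Big\{Q\phi_{1+\kappa}-\sum_jQ(q_ju_j)\Big\}.$$
A minimum is at most an average, so the last supremum is at most $(1+\kappa)\,\mathrm{cost}(Q,C,q)$. In particular, $M$ is finite and the constraints are feasible. ∎

## C Proof of Proposition 2

The partial derivatives of the objective at $q$ are $y_j+2\gamma sH_j$. By optimality, they attain their minimum on the support of $q$. Their average under $q$ is $\psi(y)+\gamma s^2$. Rearranging gives
$$y_j+\gamma H_j^2\ge\psi(y)+\gamma(s-H_j)^2,\quad\text{with equality if }q_j>0.\tag{8}$$

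(a) The first inequality holds because $\langle q,y\rangle\ge\min_jy_j$. For the second, add $\gamma H_j^2$ to (8) and use $(s-H_j)^2+H_j^2\ge s^2/2$.

(b) Monotonicity is immediate. The inequality follows by using $q$ in the problem for $y'$.

(c) Choose $j$ in the support of $q$ with $H_j\le s$. By (8),
$$\psi(y')\le y'_j+\gamma H_j^2\le\psi(y)+\gamma s^2+5\alpha s^2\le\psi(y)+6\alpha s^2.$$
If $q'$ is optimal at $y'$, Jensen's inequality gives
$$\psi(y')\ge\psi(y)+\alpha\sum_jq_j'H_j^2\ge\psi(y)+\alpha\, s(y')^2.$$
Both claims follow.

(d) Minimize $\langle q,y\rangle$ over probability vectors with $\langle q,H\rangle=s$. A basic optimal solution of this linear program is supported on linearly independent columns $(1,H_j)$. ∎

## D Proof of Proposition 3

In this proof, $D$ stands for $\min\{k,\gamma^{-2}\}$, which changes it by a constant factor. We write $\lesssim$ for inequality up to an absolute constant, and set $L_0=\log(3kN)$.

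We use three standard facts.

**Sparse vectors** (cf. [16]). *Let $U$ be a finite set of nonzero vectors, $|v|\le1$ and $0<\alpha\le1$. There is a sum $\hat v$ of at most $\alpha^{-2}$ vectors of the form $\pm\alpha u/|u|$, $u\in U$, such that $|\langle u,v-\hat v\rangle|\le\alpha|u|$ for all $u\in U$.*

To see this, start from $\hat v=0$ and add $\pm\alpha u/|u|$ whenever some $u$ violates the condition. With the correct sign, each step decreases $|v-\hat v|^2$ by more than $\alpha^2$.

**Sparse mixtures.** *Let $Y$ be a set of at most $4N$ individuals, $f\in\mathcal F$ and $n\ge1$. There is an $\hat f$ with $|f-\hat f|\le\min\{1,\sqrt{d/n}\}$ on $Y$, whose restriction to $Y$ is specified by $O(nL_0^2)$ bits.*

For $n<d$, take $\hat f=0$. Otherwise, average $O(nL_0/d)$ independent draws from the mixture that defines $f$, and apply Hoeffding's inequality with a union bound over $Y$. By Sauer's lemma, each draw is specified on $Y$ by $O(dL_0)$ bits.

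**Sign patterns** (Warren's bound, see [17]). *Any $M$ polynomials of degree at most $\delta$ in $p$ real variables realize at most $(8e\delta M)^p$ sign vectors in $\{-,0,+\}^M$.*

### Step 1: Passing to the regularized rule

Fix $\theta$. Let $a_j$ be the anchor nearest to $c_j$, and write $c_j=a_j+\rho_jv_j$ with $\rho_j=|c_j-a_j|$ and $|v_j|\le1$. For an individual $x$ with anchor $a$, we have $|x-c_j|^2=r(x)^2+b_j+e_j(x)$, where
$$b_j=|a-c_j|^2=|a-a_j|^2+\rho_j^2-2\rho_j\langle a-a_j,v_j\rangle,\tag{9}$$
$$e_j(x)=-2\langle x-a,a_j-a\rangle-2\rho_j\langle x-a,v_j\rangle.\tag{10}$$

Put $H_j=|a-a_j|+\rho_j$. Since $\rho_j\le|a-c_j|$, we have $\sqrt{b_j}\le H_j\le3\sqrt{b_j}$. Consequently,
$$|e_j(x)|\le2r(x)H_j,\qquad H_j^2\le18|x-c_j|^2+18r(x)^2.\tag{11}$$
For $z=1$, the triangle inequality also gives $|e_j(x)|\le2r(x)^2$.

If $k\le\gamma^{-2}$, let $\tilde b_j=b_j$. Otherwise, obtain $\tilde b_j$ from the last expression in (9) by replacing $v_j$ with its sparse approximation at accuracy $\gamma$, taken with respect to the vectors $a-a_j$ over all anchors $a$. In both cases, $|\tilde b_j-b_j|\le\gamma H_j^2$.

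Define the scores
$$y_j(x)=\tilde b_j+e_j(x)+u_j(x),$$
and let $\psi(x)$ and $s(x)$ be given by (5). These functions depend on $\theta$ but not on the sample. Proposition 2(a), (11) and $\kappa=54\gamma$ give
$$\phi_{1-\kappa}\le\psi-\tfrac\gamma2s^2+(1+\kappa)r^2,\qquad \phi_{1+\kappa}\ge\psi+\tfrac\gamma2s^2+(1-\kappa)r^2.\tag{12}$$

### Step 2: Symmetrization

Define
$$\Xi(Q',Q)=\sup_{\theta:\,\lambda>0}\frac{\big[Q'\phi_{1-\kappa}-Q\phi_{1+\kappa}-2\kappa\Delta\big]^+}{\gamma\Delta+\eta\lambda W}.$$
Let $S'=\sum_i\omega_i\nu_i'$ be an independent copy of $S$. The function $\Xi$ is convex in each argument and $\mathbb ES'=P$. Hence $\mathbb E\,\Xi(S,P)$ and $\mathbb E\,\Xi(P,S)$ are both at most $\mathbb E\,\Xi(S,S')$.

It suffices to prove that $\mathbb E\,\Xi(S,S')\le1/20$. Markov's inequality then gives the proposition for $\lambda>0$, and the case $\lambda=0$ follows by continuity.

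Let
$$Z_i=\omega_i(\nu_i\psi-\nu_i'\psi),\qquad V=Ss^2+S's^2 .$$
By (4) and (12), the numerator of $\Xi(S,S')$ is at most $[\sum_iZ_i-\gamma V/2]^+$. Exchanging $\nu_i$ and $\nu_i'$ flips the sign of $Z_i$ and preserves $V$. Therefore, for independent uniform signs $\sigma_i$,
$$\mathbb E\,\Xi(S,S')\le\mathbb E\sup_{\theta:\,\lambda>0}\frac{[\langle\sigma,Z\rangle-\gamma V/2]^+}{\gamma\Delta+\eta\lambda W}.\tag{13}$$
From now on, fix all the draws $\nu_i,\nu_i'$. Let $Y$ be the union of their supports, so that $|Y|\le4N$.

### Step 3: Variation within a cell

For $x,x'$ in the same cell, put $r_*^2=r(x)^2+r(x')^2$ and $s_*^2=s(x)^2+s(x')^2$. The two individuals share $\tilde b$, $H$ and $t$. Applying Proposition 2(b) in both directions gives
$$|\psi(x)-\psi(x')|\lesssim r_*s_*+\lambda,\qquad\text{and for }z=1\text{ also}\quad|\psi(x)-\psi(x')|\lesssim r_*^2+\lambda.\tag{14}$$

For a function $F$ on pairs, let $\|F\|_*^2=\sum_i\omega_i^2(\mathbb E_{\nu_i\times\nu_i'}|F|)^2$. The Cauchy–Schwarz inequality and (4) give
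$$\|r_*s_*\|_*\lesssim E_1:=\sqrt{\frac{\Delta V}m},\qquad\|\lambda\|_*\le E_2:=\frac{\lambda W}{\sqrt m},\qquad\|\sqrt\lambda\,s_*\|_*\le E_3:=\sqrt{\frac{\lambda WV}m}.\tag{15}$$
In particular, $\|Z\|\lesssim E_1+E_2$.

### Step 4: Approximating the rule

Let $n$ range over $1,2,4,\dots,\bar n$, where $N\le\bar n<2N$, and put $\alpha=n^{-1/2}$. Let $\hat v_j$ be the sparse approximation of $v_j$ at accuracy $\alpha$. It is taken with respect to the vectors $x-a(x)$ for $x\in Y$ and $a-a_j$ for all anchors $a$. We modify the scores on $Y$ in three stages, keeping $H$ fixed.

*Offsets.* If $n\ge D$, keep $\tilde b_j$. If $n<D$, then $\alpha>\gamma$. In this case, replace $\tilde b_j$ with the last expression in (9) evaluated at $\hat v_j$, plus $3\alpha H_j^2$. This raises $y_j$ by an amount between $\alpha H_j^2$ and $5\alpha H_j^2$.

Denote the new values by $\psi'$ and $s'$. Proposition 2(c) gives $0\le\psi'-\psi\le6\alpha s^2$ and $s'^2\le6s^2$. The new offsets are still constant on cells, so (14) holds for $\psi'$ as well. It follows that $F=(\psi'-\psi)(x)-(\psi'-\psi)(x')$ obeys both the bounds in (14) and $|F|\lesssim\alpha s_*^2$. Bounding a minimum by a geometric mean, we obtain
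$$|F|\lesssim\alpha^{1-z/2}\,r_*s_*+\sqrt{\alpha\lambda}\,s_* .$$

*Linear terms.* Replace $v_j$ with $\hat v_j$ in (10) and add $2\alpha r(x)\rho_j$. This raises $y_j(x)$ by an amount between $0$ and $4\alpha r(x)H_j$. By Proposition 2(b), the value at $x$ rises by an amount between $0$ and $O(\alpha\,r(x)s(x))$.

*Groups.* Replace each $f_j$ with its sparse mixture $\hat f_j$. The value changes by at most $\lambda\min\{1,\sqrt{d/n}\}$.

Let $Z^{(n)}$ be defined like $Z$, using the final scores. Adding the three errors and using (15), we obtain $\|Z-Z^{(n)}\|\lesssim E_1+E_2$, and also
$$\sqrt n\,\|Z-Z^{(n)}\|\lesssim E_1+\sqrt d\,E_2+1\{n<D\}\big(n^{z/4}E_1+n^{1/4}E_3\big).$$
Together, these imply
$$\sqrt{n+\ell}\,\|Z-Z^{(n)}\|\lesssim\Theta:=\sqrt{\ell+D^{z/2}}\,E_1+\sqrt{\ell+d}\,E_2+D^{1/4}E_3.\tag{16}$$
With the convention $Z^{(1/2)}=0$, this also holds for $n=1/2$.

### Step 5: Counting the approximations

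The scores at level $n$ are determined by a discrete *label* and a vector of real *parameters*.

- The label records $a_j$, $\hat v_j$ and the restriction of $\hat f_j$ to $Y$, for each $j$.
- The parameters are $\lambda$ and all the $\rho_j$ and $\mu_j$.
- If $n\ge D=k$, we add the $k$ inner products $\langle a-a_j,v_j\rangle$ of each center to the parameters.
- If $n\ge D$ and $D<k$, we add the sparse vector that defines $\tilde b_j$ to the label. It has at most $n$ terms.

Thus the label has $O(knL_0^2)$ bits, and there are $O(k(n+\ell))$ parameters. For a fixed label, every score and every $H_j$ is a polynomial of degree at most two in the parameters.

Let $T_n$ be the set of unit vectors obtained by normalizing the nonzero differences $Z^{(n)}-Z^{(n/2)}$, as $\theta$ varies. Fix the labels of both levels, and treat the normalizing length $\zeta>0$ as one more parameter.

By Proposition 2(d), each value of (5) is the least valid one among at most $k^2$ candidates. These come from the vertices and from the stationary points of the edges. Each candidate is a rational function of bounded degree, and its validity is decided by the signs of $O(1)$ polynomials of bounded degree. Each coordinate of $Z^{(n)}-Z^{(n/2)}$ is a fixed linear combination of at most eight such values.

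Now list the following sign conditions:

- all validity tests;
- all comparisons between candidates for the same value;
- for each coordinate and each choice of its candidates, all comparisons with the numbers $\zeta h/N$, where $h=-N,\dots,N$.

After clearing denominators, these are $(kN)^{O(1)}$ polynomials of bounded degree. Their signs determine each coordinate of the normalized difference to within $1/N$.

By the sign-pattern bound, summed over the labels, $T_n$ has a net $T_n'\subseteq T_n$ of $\ell_1$-radius $1$ with
$$\log|T_n'|\lesssim k(n+\ell)L_0^2 .$$
Let $R_n=\sup_{v\in T_n\cup\{0\}}\langle\sigma,v\rangle$. Passing to the net changes this supremum by at most $1$. Hoeffding's inequality and a union bound then give
$$\mathbb E_\sigma R_n^2\lesssim k(n+\ell)L_0^2.\tag{17}$$

### Step 6: Chaining

Write $Z=\sum_n(Z^{(n)}-Z^{(n/2)})+(Z-Z^{(\bar n)})$. The last term contributes at most $\sqrt N\,\|Z-Z^{(\bar n)}\|\lesssim\Theta$ to $\langle\sigma,Z\rangle$. By (16), simultaneously for all $\theta$,
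$$\langle\sigma,Z\rangle\le R\,\Theta,\qquad R=C_2\Big(1+\sum_n\frac{R_n}{\sqrt{n+\ell}}\Big),$$
where $C_2$ is an absolute constant. There are $O(L_0)$ levels, so (17) and Minkowski's inequality give $\mathbb E_\sigma R^2\lesssim kL_0^4$.

Finally, we use the margin $\gamma V/2$. Applying $c\sqrt V-\gamma V/4\le c^2/\gamma$ to the terms containing $E_1$ and $E_3$ gives
$$R\Theta-\frac{\gamma V}2\le\frac{R^2(\ell+D^{z/2})\Delta}{\gamma m}+\frac{R^2\sqrt D\,\lambda W}{\gamma m}+R\sqrt{\frac{\ell+d}m}\,\lambda W .$$
Substituting into (13),
$$\mathbb E\,\Xi(S,S')\lesssim\frac{kL_0^4}m\Big(\frac{\ell+D^{z/2}}{\gamma^2}+\frac{\sqrt D}{\gamma\eta}\Big)+\sqrt{\frac{kL_0^4(\ell+d)}{\eta^2m}} .$$
For $m$ as in (6), we have $L_0\lesssim L+\log C_0$. The right side therefore tends to zero as $C_0$ grows, uniformly in all parameters other than $\beta$. A sufficiently large $C_0$ gives $\mathbb E\,\Xi(S,S')\le1/20$. ∎

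## E Proof of Theorem 2

The support of $S$ has at most $2N\le4m+2k\Gamma$ individuals. On the event of Proposition 3, apply Proposition 1 with $A=3\kappa\Delta$. In each direction, this gives an assignment $q'$ that satisfies (2) and (3).

It remains to check (1). Recall that $\Delta$ is at most $\beta$ times the cost of any assignment of $P$. For $(Q,Q')=(P,S)$, the cost therefore grows by a factor of at most
$$\frac{1+\kappa+3\kappa\beta}{1-\kappa}.$$
For $(Q,Q')=(S,P)$, it grows by a factor of at most
$$\frac{1+\kappa}{1-\kappa-3\kappa\beta}.$$
Since $\kappa\beta=0.054\,\varepsilon$ and $\beta\ge1$, both factors are at most $1+\varepsilon$. ∎
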